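\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the finite convergence of codifferential descent for piecewise affine functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dolgopolik proved that the method of codifferential descent, and its variant called the method of global
codifferential descent, reach a global minimizer of any bounded below piecewise affine function in finitely many steps.
We give a short and elementary proof of this theorem. The objective function is a minimum of finitely many convex
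pieces, and we look at only one of them, namely a piece with the least infimum. The inequality characterizing the point
of least norm of a convex set then shows that every step either ends at a global minimizer or lowers the objective
function by at least a fixed amount. The resulting bound on the number of steps improves the known one by a factor of
at least the number of convex pieces.
\end{abstract}

\section{Introduction}

Codifferentials and the method of codifferential descent (MCD) are due to Demyanov; see \cite{DemRub} for the calculus
and \cite{Dolgopolik_MCD} for the general convergence theory. Although the MCD was designed for local search,
experiments showed that it can leave local minimizers \cite{DemBagRub}. Dolgopolik \cite{Dolgopolik} explained this
behaviour for piecewise affine functions. He introduced a variant without line search, the method of global
codifferential descent (MGCD), and proved that both methods reach a \textit{global} minimizer of a bounded below,
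possibly nonconvex, piecewise affine function in finitely many steps \cite[Theorem~4.7 and Remark~4.3]{Dolgopolik}.

Such a function is a minimum of $s$ convex pieces, which the MGCD gradually discards, and the proof in
\cite{Dolgopolik} follows this process. It derives global optimality conditions from a description of
$\varepsilon$-subdifferentials, and shows that a discarded piece never becomes useful again. It then tracks a face of a
polytope from one iterate to the next in order to show that the piece selected at a suitable step is discarded at the
following one. This argument is repeated $s$ times. We know of no other proof of the theorem. The optimality conditions
were extended to differences of convex functions in \cite{Dolgopolik_DC}, again by means of
$\varepsilon$-subdifferentials. Abbasov \cite{Abbasov} used the pieces with the least infimum to describe all global
minimizers and to compute them by linear programming, which is a different algorithm.

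The goal of this paper is to give a simpler proof, in which it does not matter which pieces the method selects or when
it discards them. We fix one piece with the least infimum. At every nonoptimal point this piece offers a trial point,
which is either a global minimizer or better than the current point by a fixed amount. Both methods do at least as well
as this trial point, and the theorem follows. Thus the lemma on discarded pieces, the comparison of consecutive
polytopes and the $s$ rounds all disappear. A direct argument of a few lines replaces the use of
$\varepsilon$-subdifferentials.

Two ingredients are retained from \cite{Dolgopolik}. One is the division of the projection inequality by the first
coordinate of the projection. The other is the observation that a convex hull of gradients of the affine pieces either
contains the origin or stays uniformly away from it. The latter mechanism is also familiar from the finite termination
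of the proximal point algorithm (cf.~\cite{Rockafellar,Ferris}). Everything that we need from these ideas is proved
below.

Section~\ref{Sect_Prelim} fixes the notation, and Section~\ref{Sect_PA} contains the proof. For completeness, the
independent Section~\ref{Sect_Convex} gives a condensed proof of the other result of \cite{Dolgopolik}, a rate of
convergence for convex functions.

\section{Preliminaries}
\label{Sect_Prelim}

Let $\mathcal{H}$ be a real Hilbert space, and equip $\mathbb{R} \times \mathcal{H}$ with the norm given by
$\| (a, v) \|^2 = a^2 + \| v \|^2$. A nonempty closed convex set $C \subset \mathbb{R} \times \mathcal{H}$ has a unique
point $(a, v)$ of least norm. Among the points of $C$ it is characterized by the \textit{projection inequality}
\begin{equation} \label{Projection}
  a b + \langle v, w \rangle \ge a^2 + \| v \|^2 \quad \forall (b, w) \in C.
\end{equation}

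Every piecewise affine function $f \colon \mathbb{R}^d \to \mathbb{R}$ can be written as
\begin{equation} \label{DC}
  f = \underline{f} + \overline{f}, \qquad \underline{f} = \max_{i \in I} p_i, \qquad \overline{f} = \min_{j \in J} q_j,
\end{equation}
where the functions $p_i$, $q_j$ are affine and the sets $I$ and $J = \{ 1, \ldots, s \}$ are finite
\cite[Theorem~3.1]{GorokhovikZorko}. Such a representation is the input of both methods, and we fix an arbitrary one.
The corresponding \textit{global codifferential} \cite{Dolgopolik} is the pair of polytopes
$$
  \underline{d} f(x) = \co\big\{ (p_i(x) - \underline{f}(x), \nabla p_i) \bigm| i \in I \big\}, \qquad
  \overline{d} f(x) = \co\{ z_j(x) \mid j \in J \},
$$
where $z_j(x) = (q_j(x) - \overline{f}(x), \nabla q_j)$. Let $(a_j(x), v_j(x))$ be the point of least norm of
$\underline{d} f(x) + z_j(x)$. When $a_j(x) < 0$, define the \textit{trial point}
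$$
  y_j(x) = x + \frac{v_j(x)}{a_j(x)}.
$$
We call $h_j = \max_{i \in I} (p_i + q_j)$, $j \in J$, the \textit{convex pieces} of $f$. By the definitions,
\begin{equation} \label{Pieces}
  f = \min_{j \in J} h_j, \qquad
  \underline{d} f(x) + z_j(x) = \co\big\{ \big( (p_i + q_j)(x) - f(x), \nabla (p_i + q_j) \big) \bigm| i \in I \big\}.
\end{equation}

Finally, call $\delta > 0$ a \textit{gap} of a finite family $\{ g_i \}_{i \in I} \subset \mathbb{R}^d$ if for each
nonempty $A \subseteq I$ the set $\co\{ g_i \mid i \in A \}$ either contains the origin or lies at distance at least
$\delta$ from it. A gap always exists, because these sets are compact and there are finitely many of them.

\section{Codifferential descent for piecewise affine functions}
\label{Sect_PA}

\subsection{One convex piece and global optimality}

We begin with a lemma on a single convex piece.

\begin{lemma} \label{Lemma_OnePiece}
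Let $\ell_i \colon \mathbb{R}^d \to \mathbb{R}$, $i \in I$, be finitely many affine functions, and let $\delta$ be a
gap of their gradients $g_i$. Suppose that $h = \max_{i \in I} \ell_i$ satisfies $h^* = \inf h > - \infty$. Given
$x \in \mathbb{R}^d$ and $t \in \mathbb{R}$, let $(a, v)$ be the point of least norm of
$\co\{ (\ell_i(x) - t, g_i) \mid i \in I \}$.
\begin{enumerate}
\item[\textup{(i)}] If $t > h^*$, then $a < 0$.

\item[\textup{(ii)}] If $a < 0$, then $y = x + v / a$ satisfies $h(y) < t$ and $h(y) \le \max\{ h^*, t - 2 \delta \}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r = a^2 + \| v \|^2$, and write $(a, v) = \sum_{i \in A} \lambda_i (\ell_i(x) - t, g_i)$, where $A \subseteq I$
and the weights $\lambda_i$ are positive and sum to one. By \eqref{Projection},
\begin{equation} \label{Key}
  a (\ell_i(x) - t) + \langle v, g_i \rangle \ge r \quad \forall i \in I.
\end{equation}
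Equality holds for every $i \in A$, since the average of the left-hand sides with the weights $\lambda_i$ equals $r$.

(i) Take $u$ with $h(u) < t$. Then $a + \langle v, u - x \rangle = \sum_{i \in A} \lambda_i (\ell_i(u) - t) < 0$, so
$r > 0$. Suppose that $a \ge 0$, and put $w = v + a (x - u)$. Since
$\ell_i(x) - t < \ell_i(x) - \ell_i(u) = \langle x - u, g_i \rangle$, inequality \eqref{Key} gives
$\langle w, g_i \rangle \ge r$ for all $i \in I$. Hence $h(x - \tau w) \le h(x) - \tau r$ for all $\tau > 0$, contrary
to $h^* > - \infty$.

(ii) Dividing \eqref{Key} by $a < 0$ gives $\ell_i(y) \le t - r / |a|$ for all $i \in I$, with equality for $i \in A$.
Thus
$$
  h(y) = \ell_i(y) = t - r / |a| < t \quad \forall i \in A.
$$
If $\co\{ g_i \mid i \in A \}$ contains the origin, then some convex combination of the functions $\ell_i$, $i \in A$,
is constant. This constant equals $h(y)$ and is a lower bound for $h$, so $h(y) = h^*$. Otherwise
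$\| v \| \ge \delta$, because $v \in \co\{ g_i \mid i \in A \}$. As $r \ge 2 |a| \| v \|$, in this case
$h(y) \le t - 2 \delta$.
\end{proof}

For the rest of this section, let $f$ be a function of the form \eqref{DC} with $f^* = \inf f > - \infty$. By
\eqref{Pieces} one has $f^* = \min_{j \in J} \inf h_j$. \textit{Fix an index $k \in J$ with $\inf h_k = f^*$, and a gap
$\delta$ of the family $\{ \nabla (p_i + q_k) \}_{i \in I}$.} These are used only in the analysis, and the methods do
not need to know them.

\begin{corollary} \label{Cor_OneStep}
If $f(x) > f^*$, then $a_k(x) < 0$ and
\begin{equation} \label{OneStep}
  f(y_k(x)) \le \max\{ f^*, f(x) - 2 \delta \}.
\end{equation}
If $f(x) = f^*$, then $a_j(x) \ge 0$ for all $j \in J$.
\end{corollary}

\begin{proof}
By \eqref{Pieces}, Lemma~\ref{Lemma_OnePiece} applies to $h = h_j \ge f$ and $t = f(x)$, with
$(a, v) = (a_j(x), v_j(x))$. Taking $j = k$ gives the first claim. If $a_j(x) < 0$ for some $j$, then
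$f^* \le h_j(y_j(x)) < f(x)$ by part (ii), which gives the second.
\end{proof}

In particular, $x$ is a global minimizer of $f$ if and only if $a_j(x) \ge 0$ for all $j \in J$. This is the global
optimality condition of \cite[Theorem~4.5]{Dolgopolik}.

\subsection{Finite convergence of the methods}

The MGCD \cite{Dolgopolik} starts from an arbitrary point $x_0 \in \mathbb{R}^d$ and the index set $M = J$. At the
point $x_n$ it proceeds as follows.
\begin{enumerate}
\item Delete from $M$ every index $j$ with $a_j(x_n) \ge 0$. If $M$ becomes empty, stop.

\item Otherwise, take as $x_{n + 1}$ a trial point $y_j(x_n)$, $j \in M$, with the least value of $f$.
\end{enumerate}
The MCD, in the setting of \cite[Remark~4.3]{Dolgopolik} (that is, with $\mu = + \infty$, so that all the points
$z_j(x_n)$ are used), takes as $x_{n + 1}$ a minimizer of $f$ on the union of the rays
$\{ x_n - \alpha v_j(x_n) \mid \alpha \ge 0 \}$, $j \in J$. Such a minimizer exists, since on each ray $f$ is
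continuous, bounded below, and has finitely many affine pieces. In both methods ties may be broken arbitrarily.

\begin{theorem} \label{Thrm_Main}
Every bounded below piecewise affine function $f \colon \mathbb{R}^d \to \mathbb{R}$ attains its infimum $f^*$. For any
representation \eqref{DC} and any starting point $x_0$, the MGCD stops at a global minimizer $x_N$ of $f$, where
\begin{equation} \label{Bound}
  N \le \left\lceil \frac{f(x_0) - f^*}{2 \delta} \right\rceil.
\end{equation}
The MCD also reaches a global minimizer $x_N$ with $N$ satisfying \eqref{Bound}.
\end{theorem}

\begin{proof}
Suppose that one of the methods has produced points $x_0, \ldots, x_n$, none of which is a global minimizer. By
Corollary~\ref{Cor_OneStep}, $a_k(x_m) < 0$ for all $m \le n$. Hence the MGCD has not deleted $k$ and does not stop at
$x_n$, while for the MCD the point $y_k(x_m)$ lies on the $k$th ray from $x_m$. In both cases $x_{n + 1}$ is defined,
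and
$$
  f(x_{m + 1}) \le f(y_k(x_m)) \le \max\{ f^*, f(x_m) - 2 \delta \} \quad \forall m \le n.
$$
Since $f(x_{m + 1}) > f^*$ for $m < n$, it follows that $f^* < f(x_n) \le f(x_0) - 2 \delta n$, that is,
$n < (f(x_0) - f^*) / (2 \delta)$. Therefore the method produces a global minimizer, and the first such iterate $x_N$
satisfies \eqref{Bound}. By the second claim of Corollary~\ref{Cor_OneStep}, at $x_N$ the MGCD deletes all remaining
indices and stops.
\end{proof}

\begin{remark}
(i) The same proof shows that any sequence with $f(x_{n + 1}) \le f(y_k(x_n))$ whenever $a_k(x_n) < 0$ reaches a global
minimizer within the bound \eqref{Bound}. This covers the whole class of methods in \cite[Remark~4.3]{Dolgopolik},
where this condition is imposed for every index in $J$.

(ii) The proof in \cite{Dolgopolik} gives the bound
$s \big( \lfloor (f(x_0) - f^*) / \min\{ \theta, 1 \} \rfloor + 1 \big)$, where $\sqrt{\theta}$ is the largest common
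gap of the $s$ families $\{ \nabla (p_i + q_j) \}_{i \in I}$. One may take $\delta = \sqrt{\theta}$ in \eqref{Bound}.
As $2 \sqrt{\theta} \ge \min\{ \theta, 1 \}$, the new bound is smaller by a factor of at least $s$.
\end{remark}

We close the section by showing that the constant $2$ cannot be increased in \eqref{OneStep} or in \eqref{Bound}.

\begin{example}
Let $d = s = 1$, $q_1 = 0$, and $f(x) = \max\{ -x, x, 2 x - \varepsilon \}$ with $\varepsilon > 0$. Then $f^* = 0$, and
$\delta = 1$ is a gap. At $x_0 = 1 + \varepsilon$ one has $f(x_0) = 2 + \varepsilon$ and
$$
  \underline{d} f(x_0) = \co\{ (-3 - 2 \varepsilon, -1), (-1, 1), (0, 2) \}.
$$
By \eqref{Projection}, the point of least norm is $(-1, 1)$. The MGCD therefore moves to $x_1 = \varepsilon$, where
$f(x_1) = \varepsilon > f^*$. This step lowers $f$ by exactly $2 \delta$, and a second step is needed however small
$\varepsilon$ is.
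\end{example}

\section{Hypodifferential descent for convex functions}
\label{Sect_Convex}

Inequality \eqref{Projection} also gives the rate of convergence in \cite[Theorem~3.5]{Dolgopolik}. Here we claim no
new idea. The argument is the one of \cite{Dolgopolik}, modelled on the analysis of the gradient method
\cite{Nesterov}, except that a single identity replaces a case distinction. Later work on convex problems can be found
in \cite{Dolgopolik_Hypo}.

Let $f \colon \mathcal{H} \to \mathbb{R}$ be a closed convex function with a hypodifferential mapping
$\underline{d} f$. Of this notion we use only that each $\underline{d} f(x)$ is a nonempty closed convex subset of
$(- \infty, 0] \times \mathcal{H}$. Given $x_0 \in \mathcal{H}$ and $\sigma, \gamma \in (0, 1)$, the method of
hypodifferential descent sets $x_{n + 1} = x_n - \alpha_n v_n$. Here $(a_n, v_n)$ is the point of least norm of
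$\underline{d} f(x_n)$, $r_n = a_n^2 + \| v_n \|^2$, and $\alpha_n$ is the largest
$\alpha \in \{ 1, \gamma, \gamma^2, \ldots \}$ with $f(x_n - \alpha v_n) - f(x_n) \le - \alpha \sigma r_n$.

\begin{theorem}
Let $S_0 = \{ x \mid f(x) \le f(x_0) \}$ be bounded. Suppose that there are $K, L, \varepsilon > 0$ such that
\begin{enumerate}
\item[\textup{(a)}] $\| (b, w) \| \le K$ and $f(y) - f(x) \ge b + \langle w, y - x \rangle$ for all $x, y \in S_0$ and
$(b, w) \in \underline{d} f(x)$;

\item[\textup{(b)}] whenever $x \in S_0$ and $\dist(y, S_0) \le \varepsilon$, one has
$$
  f(y) - f(x) \le \max_{(b, w) \in \underline{d} f(x)} \big( b + \langle w, y - x \rangle \big)
  + \frac{L}{2} \| y - x \|^2.
$$
\end{enumerate}
Let $\widehat{\alpha} \in \{ 1, \gamma, \gamma^2, \ldots \}$ be at most
$\min\{ 1 / K, \varepsilon / K, 2 (1 - \sigma) / L \}$. Then $f$ has a global minimizer $x^*$, and for all $n \ge 0$
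$$
  \alpha_n \ge \widehat{\alpha}, \qquad
  \Delta_n \le \frac{\Delta_0 R^2}{R^2 + \Delta_0 \widehat{\alpha} \sigma n},
$$
where $\Delta_n = f(x_n) - f(x^*)$ and $R = 1 + \sup_n \| x_n - x^* \| < + \infty$.
\end{theorem}

\begin{proof}
A minimizer exists because $S_0$ is weakly compact and $f$ is weakly lower semicontinuous. Let $x_n \in S_0$ and
$(b, w) \in \underline{d} f(x_n)$. Since $b \le 0 \le 1 + \widehat{\alpha} a_n$, inequality \eqref{Projection} gives
$$
  b - \widehat{\alpha} \langle w, v_n \rangle
  = b (1 + \widehat{\alpha} a_n) - \widehat{\alpha} \big( a_n b + \langle v_n, w \rangle \big)
  \le - \widehat{\alpha} r_n.
$$
As $\widehat{\alpha} \| v_n \| \le \varepsilon$, assumption (b) yields
$$
  f(x_n - \widehat{\alpha} v_n) - f(x_n) \le - \widehat{\alpha} r_n + L \widehat{\alpha}^2 r_n / 2
  \le - \widehat{\alpha} \sigma r_n.
$$
Hence $\alpha_n \ge \widehat{\alpha}$ and $\Delta_{n + 1} \le \Delta_n - \widehat{\alpha} \sigma r_n$. By induction all
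iterates lie in $S_0$, so $R$ is finite. By (a),
$\Delta_n \le - a_n + \langle v_n, x_n - x^* \rangle \le R \sqrt{r_n}$. With $c = \widehat{\alpha} \sigma / R^2$ this
gives $\Delta_{n + 1} \le \Delta_n (1 - c \Delta_n) \le \Delta_n / (1 + c \Delta_n)$. The last expression increases
with $\Delta_n$, so $\Delta_n \le \Delta_0 / (1 + c n \Delta_0)$ by induction.
\end{proof}

\section{Conclusions}

The finite global convergence of the MGCD and the MCD on piecewise affine functions follows from the one-step estimate
\eqref{OneStep}. This estimate involves a single convex piece and rests on the projection inequality and the finiteness
of the set of gradients. It also yields the global optimality conditions, the existence of a minimizer, and the bound
\eqref{Bound}. Like the bound of \cite{Dolgopolik}, the latter depends on the starting point. Whether the number of
steps can be bounded in terms of $d$, $|I|$ and $s$ alone is not addressed here.

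\end{document}
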